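\documentclass[12pt]{article}
\usepackage{amssymb,amstext,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{definition}\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}\newtheorem{theorem}[definition]{Theorem}
\theoremstyle{plain}\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{plain}\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{plain}\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{definition}\newtheorem{assumption}[definition]{Assumption}
\theoremstyle{definition}\newtheorem{example}[definition]{Example}
\theoremstyle{definition}\newtheorem{remark}[definition]{Remark}

\newcommand{\range}{\mathcal{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\xad}{x_\alpha^\delta}
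\newcommand{\xdag}{x^\dagger}
\newcommand{\yd}{y^\delta}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}


\title{Optimal convergence exponents in $\ell^1$-regularization without basis smoothness:
deconvolution in up to four dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Error estimates for $\ell^1$-regularization are available even if the basis elements do not belong to the range of
the adjoint operator, but they do not identify the true rate. We determine its exponent for convolutions on $\Z^d$, $d\le4$,
with noise measured in $\ell^2$. The filter is any nonzero, real, exponentially decaying sequence whose symbol has zeros.
Nothing is assumed about the geometry of the zero set or about the support of the solution.
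The largest convex set on which the symbol has modulus at most $\eps$ has volume of order $\eps^\theta$ for a rational
number $\theta$. On solutions with best $n$-term approximation error of order $n^{-\mu}$, the method converges in $\ell^1$ with every
H\"older exponent below $\mu/(\mu+\frac12+\frac1\theta)$, and no method has a larger worst-case exponent.
The main tool is an affinely invariant uncertainty principle for semialgebraic sets in $\R^d$, $d\le4$, which is sharp up to
an arbitrarily small power.
\end{abstract}

\noindent\textbf{MSC2020 subject classification:} 65J20, 47A52, 42B10, 14P10

\section{Introduction}\label{s1}

A sequence $\xdag$ with few large components is commonly recovered from an ill-posed linear equation $Ax=y$ by solving
\begin{equation}\label{eq:tikh}
\frac12\|Ax-\yd\|_2^2+\alpha\|x\|_1\to\min_{x\in\ell^1},\qquad\alpha>0.
\end{equation}
Here $\|\cdot\|_q$ is the norm of $\ell^q$, and the data satisfy $\|\yd-A\xdag\|_2\le\delta$ with a known noise level $\delta>0$.
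We do not require $\xdag$ to be sparse. Its distance from sparsity is measured by the best $n$-term approximation errors
\[
\sigma_n(\xdag):=\min_{\#S\le n}\sum_{k\notin S}|\xdag_k|,\qquad n=0,1,2,\ldots.
\]

Convergence rates for such solutions were first proved by Burger, Flemming and Hofmann \cite{BFH13}. They needed a \emph{smooth basis},
which means that every unit sequence $e^{(k)}$ lies in the range $\range(A^*)$. Flemming and Hegland \cite{FH15} observed that
this already fails for a weighted version of the difference operator $x_k-x_{k+1}$, and they showed that approximate source
elements are enough. Their condition was generalized in \cite{FHV16}, and Flemming and Gerth \cite{FG18} proved that a
variant of it holds for every injective, weak$^*$-to-weak continuous operator. All these estimates contain the norms of source elements, whose
best possible growth is left undetermined. Optimal rates were obtained by Miller and Hohage \cite{MH21} when $\|Ax\|$ is equivalent to a weighted
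$\ell^2$-norm of $x$; see \cite{RBHR26} for minimax rates in a statistical setting.

Our aim is to find the true convergence exponent for the class of operators to which the difference operator belongs once its weights are removed,
namely the convolutions
\begin{equation}\label{eq:conv}
A:\ell^1(\Z^d)\to\ell^2(\Z^d),\qquad[Ax]_k:=\sum_{l\in\Z^d}a_{k-l}\,x_l.
\end{equation}
Deconvolution is one of the oldest applications of $\ell^1$-penalties \cite{TBM79}. Much of its recent theory
concerns finitely many spikes under separation or nondegeneracy conditions (cf.\ \cite{CF14,DP15}). We impose no such conditions.

Let $d\le4$, let the real filter $a\ne0$ decay exponentially, and let its symbol $m$ have zeros. The largest convex set in a period cell on which $|m|\le\eps$
has volume of order $\eps^\theta$. We prove in Theorem~\ref{th:main} that \eqref{eq:tikh} with the discrepancy principle has an error of order at most
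\begin{equation}\label{eq:intro}
\inf_{n\ge0}\bigl(\sigma_n(\xdag)+\delta\,n^\nu\bigr)
\end{equation}
for each $\nu>\frac12+\frac1\theta$, and that no method satisfies such an estimate with $\nu<\frac12+\frac1\theta$. The limiting value of $\nu$ and
the upper bound for $d\ge5$ are not treated.

The link between sparse recovery and uncertainty principles is due to Donoho and Stark \cite{DS89}, who work with the measure of the set of lost
frequencies. Iosevich and Mayeli \cite{IM23} showed that Fourier restriction estimates improve such recovery conditions.
If $m$ vanishes simply on a smooth hypersurface of nonzero Gaussian curvature, the estimate we need follows from the Stein--Tomas theorem \cite{Tom75}.
But the zero set of a filter for volume data or space-time data may have flat points, singularities and components of several dimensions.
The new ingredient, Theorem~\ref{th:up}, is an estimate of Stein--Tomas type for all semialgebraic sets of bounded complexity in the unit cube of $\R^d$, $d\le4$.
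Up to an arbitrarily small power, its constant depends only on the volume of the largest convex subset.

\section{Smooth bases and convolution operators}\label{s2}

We write $Q:=[0,1]^d$ and $\hat h(\xi):=\sum_kh_k\mathrm e^{-2\pi\mathrm ik\cdot\xi}$, and $|E|$ denotes Lebesgue measure.
Constants $C$ may change from line to line, and $\asymp$ means that the quotient of both sides lies between two positive constants.

\begin{assumption}\label{as:filter}
The filter $a$ in \eqref{eq:conv} is real, nonzero and exponentially decaying, and its symbol $m:=\hat a$ has at least one zero in $Q$.
\end{assumption}

Filters of finite support are included. The symbol is real analytic and hence nonzero almost everywhere, so $A$ is injective.
Since $A$ is bounded on $\ell^2$, minimizers $\xad$ of \eqref{eq:tikh} exist (cf.\ \cite{BFH13,FH15}). The presence of a zero means that $A$ has no bounded
inverse on $\ell^2$. Up to dimension three this alone rules out a smooth basis.

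\begin{proposition}\label{pr:nosmooth}
Under Assumption~\ref{as:filter} with $d\le3$, no unit sequence belongs to $\range(A^*)$.
\end{proposition}

\begin{proof}
If $A^*f=e^{(k)}$ with $f\in\ell^2$, then $|m|\,|\hat f|=1$, so $1/m\in L^2(Q)$. Let $m(\xi_0)=0$. If the derivative of
$(\operatorname{Re}m,\operatorname{Im}m)$ at $\xi_0$ has rank two, these two functions are part of a local coordinate system, and $|m|^{-2}$ is not integrable.
Otherwise $|m(\xi_0+u)|\le C(|u_1|+|u|^2)$ in suitable orthogonal coordinates. For $t=2^{-j}$ the sets
$\{t^2<u_1<2t^2,\ |u_i|<t\text{ for }i\ge2\}$ are disjoint, and each contributes at least $t^{d-3}/C$ to the integral of $|m|^{-2}$.
Again the integral diverges.
\end{proof}

\begin{remark}
The hypothesis of \cite{MH21} fails under Assumption~\ref{as:filter} in every dimension. Indeed, $\|Ae^{(k)}\|_2$ does not depend on $k$.
If $\|Ax\|_2$ were equivalent to a weighted $\ell^2$-norm, it would therefore be equivalent to $\|x\|_2$.
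\end{remark}

The following quantity will take the place of basis smoothness.

\begin{definition}[convex volume]\label{df:v}
For $E\subseteq\R^d$ let
\[
V(E):=\sup\{|K|:K\subseteq E\text{ convex}\}.
\]
The sublevel sets of the symbol are $E_\eps:=\{\xi\in Q:|m(\xi)|\le\eps\}$.
\end{definition}

By John's theorem, a bounded convex set of positive volume contains an ellipsoid and a simplex whose volumes are comparable to its own.

\begin{proposition}\label{pr:theta}
Under Assumption~\ref{as:filter} there is a rational number $\theta\in(0,d]$ such that $V(E_\eps)\asymp\eps^\theta$ for $0<\eps\le2$.
\end{proposition}

\begin{proof}
The maximal volume of a simplex in $E_\eps$ is comparable to $V(E_\eps)$. It is defined by a first order formula in polynomials and the restriction of $|m|^2$ to $Q$.
Thus it is a globally subanalytic function of $\eps$. It is at least $\eps^d/C$ because $m$ is Lipschitz continuous and has a zero, and it tends to zero because $|E_\eps|\to0$.
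A positive globally subanalytic function is asymptotic, as $\eps\to0$, to a multiple of a rational power of $\eps$ (cf.\ \cite{DM96}).
\end{proof}

From now on we put
\begin{equation}\label{eq:kappa}
\kappa:=\frac12+\frac1\theta.
\end{equation}

\section{Convergence rates and their optimality}\label{s3}

For a bounded measurable set $E\subseteq\R^d$, let $N(E)$ be the smallest constant such that
\[
\|f\|_{L^3(\R^d)}\le N(E)\,\|f\|_{L^2(\R^d)}\qquad\text{whenever $\hat f$ vanishes outside $E$}.
\]
The function $N$ is monotone and subadditive, and it ignores null sets. A change of variables and the Hausdorff--Young inequality give
\begin{equation}\label{eq:N}
N(LE)=|\det L|^{1/6}N(E),\qquad N(E)\le|E|^{1/6}
\end{equation}
for invertible affine maps $L$. Inscribing an ellipsoid, we find $N(E)\ge V(E)^{1/6}/C$. The next theorem says that this lower bound is almost attained.
A semialgebraic set has \emph{complexity at most $s$} if it is a Boolean combination of at most $s$ sets $\{P_j>0\}$ with polynomials $P_j$ of degree at most $s$.

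\begin{theorem}[uncertainty principle]\label{th:up}
Let $d\le4$, $s\in\N$ and $0<\eta<\frac16$. There is a constant $C$ such that
\[
N(E)\le C\,V(E)^{\frac16-\eta}
\]
for all semialgebraic sets $E\subseteq[0,1]^d$ of complexity at most $s$.
\end{theorem}

The proof occupies Section~\ref{s4}. Here we draw the consequences, beginning with a stability estimate for $A$.

\begin{proposition}\label{pr:nash}
Let Assumption~\ref{as:filter} hold with $d\le4$, and let $\nu>\kappa$ and $c\in(0,1)$. There is a constant $C$ such that
\begin{equation}\label{eq:nash}
\sqrt n\,\|h\|_2\le c\,\|h\|_1+Cn^\nu\|Ah\|_2\qquad\text{for all $h\in\ell^1(\Z^d)$ and $n\ge1$}.
\end{equation}
\end{proposition}

\begin{proof}
Define $\theta'<\theta$ by $\nu=\frac12+\frac1{\theta'}$, and let $0<\eps\le1$ and $D\in\N$. Divide $Q$ into at most $C\eps^{-2d/(D+1)}$ cubes $Q'$
on each of which $|m|^2$ differs by at most $\eps^2$ from a Taylor polynomial $P$ of degree $D$. Then
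\[
E_\eps\cap Q'\subseteq\{\xi\in Q':P(\xi)\le2\eps^2\}\subseteq E_{2\eps}.
\]
We apply Theorem~\ref{th:up} to the sets in the middle and sum over the cubes. For large $D$ and small $\eta$, Proposition~\ref{pr:theta} yields
$N(E_\eps)\le C\eps^{\theta'/6}$.

Let $g\in\ell^2(\Z^d)$ with $\hat g=0$ on $Q\setminus E_\eps$. Then $g$ is the restriction to $\Z^d$ of
$f(x):=\int_{E_\eps}\hat g(\xi)\mathrm e^{2\pi\mathrm ix\cdot\xi}\diff\xi$, and $\|f\|_{L^2}=\|g\|_2$. Fix a Schwartz function $\psi$ with $\hat\psi=1$ on $Q$.
From $f=f*\psi$ we obtain $|g_k|^3\le C\int|f(x)|^3|\psi(k-x)|\diff x$, and so
$\|g\|_3\le C\|f\|_{L^3}\le C\eps^{\theta'/6}\|g\|_2$. Duality and H\"older's inequality give
\[
\|\hat h\|_{L^2(E_\eps)}\le C\eps^{\theta'/6}\|h\|_{3/2}\le C\eps^{\theta'/6}\|h\|_1^{1/3}\|h\|_2^{2/3}.
\]
On the other hand $\|\hat h\|_{L^2(Q\setminus E_\eps)}\le\|Ah\|_2/\eps$. One of these two norms is at least $\frac12\|h\|_2$. Hence
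\[
\|h\|_2\le C_0\,\eps^{\theta'/2}\|h\|_1+\frac2\eps\|Ah\|_2
\]
with some $C_0\ge1$. It remains to choose $\eps$ such that $C_0\eps^{\theta'/2}=c/\sqrt n$.
\end{proof}

For the opposite direction we adapt the classical example of Knapp (cf.\ \cite{Str77}). No restriction on the dimension is needed.

\begin{proposition}\label{pr:knapp}
Let Assumption~\ref{as:filter} hold and let $\frac12<\nu<\kappa$. There is a constant $C$ such that for each $n\ge1$ some real sequence $h$ with at most $n$ nonzero components satisfies
$\|h\|_1=1$ and $\|Ah\|_2\le Cn^{-\nu}$.
\end{proposition}

\begin{proof}
Define $\eta>0$ by $\nu=\frac12+1/(\theta+d\eta)$, and let $B$ be the unit ball of $\R^d$. For small $\eps$ the set $E_\eps$ contains an ellipsoid $\xi_0+LB$,
where $L$ is symmetric and positive definite, $\|L\|\le\sqrt d$ and $\det L\asymp\eps^\theta$. Put $\Lambda:=\eps^\eta L$ and $J:=1/\det\Lambda\asymp\eps^{-\theta-d\eta}$.
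Take a smooth function $\psi:\R^d\to[0,1]$ which is one on $B$ and zero outside $2B$, and set
\[
g_k:=\mathrm e^{2\pi\mathrm i\xi_0\cdot k}\psi(\Lambda k).
\]
All axes of $\Lambda^{-1}B$ tend to infinity as $\eps\to0$. Counting lattice points, we see that $\#\supp g$, $\|g\|_1$ and $\|g\|_2^2$ are all of order $J$.

Poisson's formula gives $\hat g(\xi)=J\sum_{l\in\Z^d}\hat\psi(\Lambda^{-1}(\xi+l-\xi_0))$. If $\xi\in Q\setminus E_\eps$, then by periodicity of $m$ no point
$\xi+l$ lies in $\xi_0+LB$. The rapid decay of $\hat\psi$ therefore implies
\[
\int_{Q\setminus E_\eps}|\hat g|^2\diff\xi\le\|g\|_1\int_{|u|\ge\eps^{-\eta}}|\hat\psi(u)|\diff u\le CJ\eps^2.
\]
Consequently $\|Ag\|_2\le C\eps\sqrt J$. The real or the imaginary part of $g$ has $\ell^1$-norm of order $J$. Let $h$ be this part, normalized in $\ell^1$.
Since $a$ is real, $\|Ah\|_2\le C\eps/\sqrt J\le CJ^{-\nu}$. For large $n$ we can choose $\eps$ such that $\#\supp g\le n\le CJ$.
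For the remaining $n$ we take a unit sequence.
\end{proof}

We choose $\alpha$ by the discrepancy principle
\begin{equation}\label{eq:dp}
\delta\le\|A\xad-\yd\|_2\le2\delta,
\end{equation}
with the convention $\xad:=0$ if $\|\yd\|_2\le2\delta$. This is possible because the residual depends continuously on $\alpha$, has a limit of at most $\delta$ as $\alpha\to0$,
and equals $\|\yd\|_2$ for large $\alpha$. For a nonincreasing null sequence $\tau=(\tau_n)_{n\ge0}$ we introduce the class
\[
\cX_\tau:=\{x\in\ell^1(\Z^d):\sigma_n(x)\le\tau_n\text{ for all }n\ge0\}
\]
and, for $1\le q\le2$, the rate functions
\[
\varphi_{\tau,\nu,q}(\delta):=\inf_{n\ge0}\,(n+1)^{\frac1q-1}\bigl(\tau_n+\delta n^\nu\bigr).
\]

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:filter} hold with $d\le4$, let $\kappa$ be given by \eqref{eq:kappa}, and let $1\le q\le2$.
\begin{itemize}
\item[(i)] For $\nu>\kappa$ and $\beta\in(0,1)$ there is a constant $C$ such that the variational inequality
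\begin{equation}\label{eq:vi}
\beta\|x-\xdag\|_1\le\|x\|_1-\|\xdag\|_1+2\inf_{n\ge0}\bigl(\sigma_n(\xdag)+Cn^\nu\|Ax-A\xdag\|_2\bigr)
\end{equation}
holds for all $x,\xdag\in\ell^1(\Z^d)$.
\item[(ii)] For $\nu>\kappa$ there is a constant $C$ such that the choice \eqref{eq:dp} gives
\[
\|\xad-\xdag\|_q\le C\varphi_{\tau,\nu,q}(\delta)
\]
whenever $\xdag\in\cX_\tau$ and $\|\yd-A\xdag\|_2\le\delta$.
\item[(iii)] For $\frac12<\nu<\kappa$ there is a constant $C$ such that every map $R:\ell^2\to\ell^q$ satisfies
\[
\sup\bigl\{\|R(\yd)-\xdag\|_q:\xdag\in\cX_\tau,\ \|\yd-A\xdag\|_2\le\delta\bigr\}\ge\frac1C\,\varphi_{\tau,\nu,q}(\delta).
\]
\end{itemize}
The constants do not depend on $\tau$ or $\delta$. Assertion (iii) holds in every dimension.
\end{theorem}

\begin{proof}
(i) Let $h:=x-\xdag$, let $S$ be an index set which attains $\sigma_n(\xdag)$, and denote by $h_S$ the restriction of $h$ to $S$. As in \cite{BFH13,FH15}, the triangle inequality on $S$ and on its complement gives
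\[
\|x\|_1-\|\xdag\|_1\ge\|h\|_1-2\|h_S\|_1-2\sigma_n(\xdag).
\]
We have $\|h_S\|_1\le\sqrt n\,\|h\|_2$. Thus \eqref{eq:nash} with $c=\frac{1-\beta}2$ proves \eqref{eq:vi}. For $n=0$ the term $h_S$ is absent.

(ii) Comparing the values of the functional \eqref{eq:tikh} at $\xad$ and $\xdag$ and using \eqref{eq:dp}, we get $\|\xad\|_1\le\|\xdag\|_1$.
Moreover $h:=\xad-\xdag$ satisfies $\|Ah\|_2\le3\delta$. Both statements remain true under the convention $\xad=0$.
Now (i) yields $\|h\|_1\le C(\tau_n+\delta n^\nu)$ for all $n\ge0$. By \eqref{eq:nash}, or by $\|h\|_2\le\|h\|_1$ if $n=0$, it follows that
$\|h\|_2\le C(n+1)^{-1/2}(\tau_n+\delta n^\nu)$. The inequality $\|h\|_q\le\|h\|_1^{2/q-1}\|h\|_2^{2-2/q}$ gives the assertion.

(iii) We may assume $\tau_0>0$. Let $n\ge1$ be the smallest index with $\tau_n\le\delta n^\nu$. Inserting the indices $n-1$ and $n$ into the definition of the rate function, we obtain
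\[
\varphi_{\tau,\nu,q}(\delta)\le2n^{\frac1q-1}\min\{\tau_{n-1},\delta n^\nu\}.
\]
Take $h$ and $C\ge1$ from Proposition~\ref{pr:knapp} and put $t:=\min\{\tau_{n-1},\delta n^\nu\}/C$. Both $th$ and $-th$ belong to $\cX_\tau$, and for both of them
$\yd=0$ is admissible data. For one of them the error of $R(0)$ is at least $t\|h\|_q\ge tn^{1/q-1}$.
\end{proof}

The choice $\tau_n=\sigma_n(\xdag)$ in (ii) gives \eqref{eq:intro}. For power-type decay we obtain the exact H\"older exponent.

\begin{corollary}\label{co:hoelder}
Let Assumption~\ref{as:filter} hold with $d\le4$, and let $1\le q\le2$ and $\tau_n=(n+1)^{-\mu}$ with $\mu>0$. The worst-case $\ell^q$-error of \eqref{eq:tikh}, \eqref{eq:dp} on $\cX_\tau$
is $\cO(\delta^p)$ for every
\[
p<\frac{\mu+1-\frac1q}{\mu+\frac12+\frac1\theta}.
\]
No method has worst-case error $\cO(\delta^p)$ with $p$ larger than this number.
\end{corollary}

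\begin{proof}
For $\nu>\frac12$ and $\delta\le1$ we have $\varphi_{\tau,\nu,q}(\delta)\asymp\delta^{(\mu+1-1/q)/(\mu+\nu)}$. Let $\nu$ approach $\kappa$ from above in (ii) and from below in (iii).
\end{proof}

The result can also be phrased in terms of approximate source elements. For $c\in(0,1)$, let $\gamma_n(c)$ be the infimum of all $\gamma$ with the following property:
for each $S\subseteq\Z^d$ with $\#S\le n$ and each $z\in[-1,1]^S$ there is $f\in\ell^2$ with
\[
[A^*f]_k=z_k\ \ (k\in S),\qquad|[A^*f]_k|\le c\ \ (k\notin S),\qquad\|f\|_2\le\gamma.
\]
This is the source condition of \cite{FG18}, taken uniformly over all index sets of size $n$. It is asked there whether $c$ influences the growth of the constants.
For our operators it does not influence the exponent.

\begin{corollary}\label{co:source}
Under Assumption~\ref{as:filter} with $d\le4$ we have $\lim_{n\to\infty}\frac{\log\gamma_n(c)}{\log n}=\kappa$ for each $c\in(0,1)$.
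\end{corollary}

\begin{proof}
Let $\nu>\kappa$. Inequality \eqref{eq:nash} with $c/(1+c)$ in place of $c$ gives
\[
\la z,h_S\ra\le\|h_S\|_1\le c\|h-h_S\|_1+Cn^\nu\|Ah\|_2.
\]
By the Hahn--Banach theorem there are $u\in\ell^\infty$ and $f\in\ell^2$ with $\|u\|_\infty\le c$, $\|f\|_2\le Cn^\nu$ and
$\la z,h_S\ra=\la u,h-h_S\ra+\la f,Ah\ra$ for all $h$. Hence $\gamma_n(c)\le Cn^\nu$.
Now let $\frac12<\nu<\kappa$, take $h$ from Proposition~\ref{pr:knapp}, and let $z$ be its sign pattern on $S:=\supp h$. Every admissible $f$ satisfies
$1=\la A^*f,h\ra\le Cn^{-\nu}\|f\|_2$.
\end{proof}

\section{Proof of the uncertainty principle}\label{s4}

Since $V(E\times[0,1])=V(E)$ and $N(E)\le CN(E\times[0,1])$, it suffices to consider $d\in\{3,4\}$. We put $b:=d-1$, write frequencies as $(\xi,\zeta)\in\R^b\times\R$
and the dual variables as $(x,t)$. Let $\Delta\subseteq\R^b$ be the closed standard simplex. For $K\subseteq\Delta$ we set $[K]:=|K|/|\Delta|$. All simplices are assumed to have positive volume.

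We first estimate neighborhoods of polynomial graphs and then pass to general semialgebraic sets. In both steps the degenerate frequencies $\xi$ lie near an algebraic subset of $\R^b$.
This region is split into simplices of small volume, which are rescaled to $\Delta$. The idea of decoupling a degenerate set in one dimension less, as well as the use of Taylor polynomials of high degree,
comes from Li and Yang \cite{LY21}; see \cite{Li} for restriction estimates for surfaces in $\R^3$ derived from decoupling. The nondegenerate frequencies are treated by a
$TT^*$ argument in the spirit of \cite{Tom75}, which works for every positive rank of the Hessian.

For a real polynomial $P$ on $\R^b$ and a measurable set $G\subseteq\R^b$, let $M(P,G)$ be the norm of the operator
\[
L^2(G\cap\Delta)\to L^3(\R^b\times[0,1]),\qquad g\mapsto\int_{G\cap\Delta}g(\xi)\,\mathrm e^{2\pi\mathrm i(x\cdot\xi+tP(\xi))}\diff\xi.
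\]
We have $M(P,G)\le1$. The norm does not change if an affine function is added to $P$ or if the interval $[0,1]$ is translated. If $K=L\Delta\subseteq\Delta$ with an affine map $L$, then
\begin{equation}\label{eq:Mscale}
M(P,K)=[K]^{1/6}M(P\circ L,\Delta).
\end{equation}
Furthermore,
\begin{equation}\label{eq:NM}
N\bigl(\{(\xi,\zeta):\xi\in\Delta,\ |\zeta-P(\xi)|\le1\}\bigr)\le C\,M(P,\Delta).
\end{equation}
To see this, let $\hat f$ vanish outside this set, and put $f_j(x,t):=\psi(t-j)f(x,t)$ for $j\in\Z$. Here $\psi$ is a Schwartz function with $|\psi|\ge1$ on $[0,1]$ and $\supp\hat\psi\subseteq[-1,1]$.
The support of $\hat f_j$ is foliated by the graphs $\zeta=P(\xi)+u$, $|u|\le2$. Minkowski's inequality and the Cauchy--Schwarz inequality in $u$ give
$\|f\|_{L^3(\R^b\times[j,j+1])}\le2M(P,\Delta)\|f_j\|_{L^2}$. Since $\sum_j\|f_j\|_{L^2}^2\le C\|f\|_{L^2}^2$, we arrive at \eqref{eq:NM}.

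\subsection{Frequencies near an algebraic set}

We use the following decoupling theorem, which builds on the work of Bourgain and Demeter \cite{BD15}. For $b=2$ see \cite[Section~12.6]{Dem20}.
For $b=3$ it is the main theorem of Guth, Maldague and Oh \cite{GMO24}, which holds for all smooth surfaces and all exponents between $2$ and $4$. We state only what is needed.

\begin{theorem}[\cite{Dem20,GMO24}]\label{th:dec}
Let $b\in\{2,3\}$, let $\psi$ be real analytic near $[0,1]^{b-1}$, and let $\eta>0$. There is a constant $C$ such that for each $\omega\in(0,\frac12)$ there is a finite family of measurable sets
$S\subseteq[0,1]^{b-1}$ with the following properties.
\begin{itemize}
\item[(i)] Almost every point lies in at most $C\log(1/\omega)$ of the sets.
\item[(ii)] On each $S$ the function $\psi$ differs from an affine function by at most $C\omega$.
\item[(iii)] If $\hat f$ vanishes outside $\{(y,\xi_b):y\in[0,1]^{b-1},\ |\xi_b-\psi(y)|<\omega\}$, then
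\[
\|f\|_{L^3(\R^b)}\le C\omega^{-\eta}\Bigl(\sum_S\|f_S\|_{L^3(\R^b)}^2\Bigr)^{1/2},
\]
where $\hat f_S$ is the restriction of $\hat f$ to $S\times\R$.
\end{itemize}
\end{theorem}

In the next lemma $\cN$ stands for any of the set functions
\begin{equation}\label{eq:cN}
G\mapsto M(P,G)\qquad\text{or}\qquad G\mapsto N\bigl(F\cap((G\cap\Delta)\times\R)\bigr),
\end{equation}
where $P$ is a polynomial and $F\subseteq\R^d$ is bounded and measurable. They are monotone and subadditive.

\begin{lemma}\label{le:thin}
Let $D\in\N$ and $\eta,\vartheta>0$. There is $\sigma>0$ with the following property. If $Z$ is the zero set of a nonzero polynomial on $\R^b$ of degree at most $D$ and
$U:=\{\xi:\dist(\xi,Z\cap\Delta)<\sigma\}$, then every $\cN$ from \eqref{eq:cN} satisfies
\begin{equation}\label{eq:thin}
\cN(U)\le\vartheta\,\cN^*,\qquad\cN^*:=\sup\bigl\{[K]^{-\eta}\cN(K):K\subseteq\Delta\text{ a simplex}\bigr\}.
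\end{equation}
\end{lemma}

\begin{proof}
Call a set \emph{negligible} if for each $\vartheta>0$ it has an open neighborhood $U$ such that \eqref{eq:thin} holds for all $\cN$. Finite unions of negligible sets are negligible.

Consider first, in arbitrary affine coordinates, the graph over $(0,1)^{b-1}$ of a function $\psi$ as in Theorem~\ref{th:dec}. Let $U$ be its open vertical $\omega$-neighborhood.
We apply (iii) with $\eta/2$ in the variable $x$ for each fixed $t$ and use Minkowski's inequality in $t$. Then we bound each piece by means of $\cN$ and add the squared $L^2$-norms using (i). This gives
\[
\cN(U)\le C\omega^{-\eta/2}\bigl(\log(1/\omega)\bigr)^{1/2}\max_S\cN\bigl(U\cap(S\times\R)\bigr).
\]
By (ii), the set $U\cap(S\times\R)$ lies between two parallel hyperplanes at distance at most $C\omega$. The part of $\Delta$ between them is a polytope with at most $b+3$ facets and of volume at most $C\omega$.
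It is a union of a bounded number of simplices, up to a null set. The maximum is therefore at most $C\omega^\eta\cN^*$. Letting $\omega\to0$, we see that the graph is negligible.

Next we show by induction on the dimension that $Z\cap\Delta$ is negligible for every real algebraic set $Z\ne\R^b$. The singular locus $Z'$ of $Z$ is empty or an algebraic set of smaller dimension, and
$Z\setminus Z'$ is an analytic submanifold of positive codimension (cf.\ \cite[Section~3.3]{BCR98}). Choose a neighborhood $U'$ of $Z'\cap\Delta$ which satisfies \eqref{eq:thin} with $\vartheta/2$.
The compact set $(Z\cap\Delta)\setminus U'$ is covered by finitely many graphs of the above kind. Hence it also has a neighborhood satisfying \eqref{eq:thin} with $\vartheta/2$.

It remains to make $\sigma$ uniform. Fix a polynomial of norm one with zero set $Z_0$, and a neighborhood $U_0$ of $Z_0\cap\Delta$ satisfying \eqref{eq:thin}. For small $\sigma$ and
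for the zero sets $Z$ of all sufficiently close polynomials, the $\sigma$-neighborhood of $Z\cap\Delta$ lies in $U_0$. The unit sphere of the polynomials of degree at most $D$ is compact, and the lemma follows.
\end{proof}

\subsection{Polynomial graphs}

Let $\mathcal P_D$ be the space of real polynomials on $\R^b$ of degree at most $D$ without constant and linear terms, equipped with any norm.

\begin{lemma}\label{le:rank}
Let $P_0\in\mathcal P_D$, and let $\xi_0$ be an interior point of $\Delta$ near which the Hessian of $P_0$ has constant rank $k\ge1$. There are an open neighborhood $O$ of $\xi_0$ and a constant $C$
with the following property. For all integers $\rho\ge1$ and $r\ge C$, the inequality
\begin{equation}\label{eq:rank}
M(P,O)^2\le3\rho^{-2/3}M(P/\rho,\Delta)^2+C\rho^5\sup_{[K]\le C/r}M(P,K)^2+\frac1\lambda
\end{equation}
holds for $P=\lambda P_1$, provided that $P_1\in\mathcal P_D$ is close enough to $P_0$ and $\lambda$ is large enough, both depending on $\rho$ and $r$. The supremum runs over simplices $K\subseteq\Delta$.
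\end{lemma}

\begin{proof}
\emph{Decomposition of the frequencies.} We use the classical fact that the level sets of $\nabla P_0$ are locally affine \cite{HN59}, and recall its proof.
Choose orthogonal coordinates $\xi=(y,z)\in\R^k\times\R^{b-k}$ such that $\partial_y^2P_0(\xi_0)$ is invertible. If $k=b$, the variable $z$ is absent. With $v:=\partial_yP_0$, the pair $(v,z)$ is a
bi-Lipschitz coordinate system on a neighborhood of $\xi_0$ in $\Delta$. We let it range over an open cube with center $(v_0,z_0)$ and half side $4l_0$.
By the rank condition, $\partial_zP_0$ is a function of $v$ alone. The function $\Psi(v,z):=v\cdot y-P_0$ satisfies $\partial_z\Psi=-\partial_zP_0$ and $\partial_v\Psi=y$.
Hence $\Psi$, and with it $y=y(v,z)$, is affine in $z$.

Let $O$ correspond to the concentric cube with half side $l_0$. Let $v_i$ run through the points of $r^{-1}\Z^k$ with $|v_i-v_0|_\infty\le l_0+1/r$. A partition of unity in $v$ and a cutoff in $z$ give smooth functions
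$\chi_i\ge0$ such that $\chi:=\sum_i\chi_i$ satisfies $1_O\le\chi\le1_\Delta$ and
\[
\supp\chi_i\subseteq\{|v-v_i|_\infty\le1/r,\ |z-z_0|_\infty\le\tfrac32l_0\}.
\]
This support lies in the parallelepiped
\[
B_i:=\{(y,z):|y-y(v_i,z)|_\infty\le C/r,\ |z-z_0|_\infty\le\tfrac32l_0\}.
\]
For large $r$ the concentric double $2B_i$ lies in the coordinate neighborhood, and $|v-v_i|\le C/r$ on it. So the sets $2B_i$ have overlap bounded independently of $r$.
Each $B_i$ is a union of $b!$ simplices $K\subseteq\Delta$ with $[K]\le C/r$. Thus $M_0:=\max_iM(P,B_i)^2$ is at most a constant times the supremum in \eqref{eq:rank}.

Let $\Pi_i$ be convolution in $x$ with a kernel $\pi_i$ whose Fourier transform is an affine image of a fixed bump function, equal to one on $B_i$ and to zero outside $2B_i$. Then $\|\pi_i\|_{L^1}\le C$.
Finally, let $u_i$ be the value of $\nabla P_0$ on $\{v=v_i\}$. Its first $k$ components are $v_i$. If $P_1$ is close enough to $P_0$, then
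\begin{equation}\label{eq:grad}
|\nabla P_1-u_i|\le C_1/r\quad\text{on }\supp\chi_i,
\end{equation}
with $C_1$ independent of $r$.

\emph{Decomposition of the time interval.} For $f\in L^1\cap L^2(\R^b\times[0,1])$ put
\[
Rf(\xi):=\iint f(x,t)\,\mathrm e^{-2\pi\mathrm i(x\cdot\xi+tP(\xi))}\diff x\diff t.
\]
By duality it suffices to bound $\int\chi|Rf|^2$ by the right-hand side of \eqref{eq:rank} when $\|f\|_{L^{3/2}}\le1$. Split $[0,1]$ into $\rho$ intervals of equal length, and write
$f=\sum_jf_j$ accordingly. Then
\[
\int\chi|Rf|^2\le3\sum_j\int_\Delta|Rf_j|^2+\sum_{|j-j'|\ge2}\Bigl|\int\chi\,Rf_j\,\overline{Rf_{j'}}\Bigr|.
\]
Rescaling $t$ shows that $\|Rf_j\|_{L^2(\Delta)}\le\rho^{-1/3}M(P/\rho,\Delta)\|f_j\|_{L^{3/2}}$. Since $\sum_j\|f_j\|_{L^{3/2}}^2\le1$, the first sum gives the first term of \eqref{eq:rank}.
The second sum has fewer than $\rho^2$ terms. So it remains to prove
\begin{equation}\label{eq:far}
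\Bigl|\int\chi\,Rf\,\overline{Rg}\Bigr|\le\bigl(C\rho^3M_0+C_r\lambda^{-2}\bigr)\|f\|_{L^{3/2}}\|g\|_{L^{3/2}}
\end{equation}
for $f$ and $g$ supported in two fixed time intervals at distance at least $1/\rho$. Here $C_r$ may depend on $r$, but not on $\lambda$.

\emph{Separated times.} Let $I_i(f,g):=\int\chi_iRf\,\overline{Rg}$. This form has norm at most $M_0$ on $L^{3/2}\times L^{3/2}$, and $I_i(f,g)=I_i(\Pi_if,\Pi_ig)$.
Its kernel is $H_i(x-x',t-t')$, where
\[
H_i(x,t):=\int\chi_i(\xi)\,\mathrm e^{-2\pi\mathrm i(x\cdot\xi+t\lambda P_1(\xi))}\diff\xi.
\]
Put $h:=2C_1\lambda/r$. Suppose that $|t|\le1$ and $X:=|x+t\lambda u_i|\ge h$. By \eqref{eq:grad}, the gradient of $x\cdot\xi+t\lambda P_1(\xi)$ has length between $X/2$ and $2X$ on $\supp\chi_i$.
The higher derivatives are bounded by $C\lambda\le C_rX$. Integration by parts gives $|H_i(x,t)|\le C_rX^{-6}$.

For each $i$ we partition $\R^b\times[0,1]$ into the tubes
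\[
T_{i,l}:=\{(x,t):x+t\lambda u_i\in h(l+[0,1)^b)\},\qquad l\in\Z^b,
\]
and we split $\Pi_if$ and $\Pi_ig$ accordingly. Pairs of tubes with $|l-l'|_\infty\ge2$ involve only the part of the kernel where $X\ge h$. This part has $L^{3/2}$-norm at most $C_r\lambda^{-2}$.
By Young's inequality, the left-hand side of \eqref{eq:far} is thus at most
$M_0\Sigma_{3/2}+C_r\lambda^{-2}\|f\|_{L^{3/2}}\|g\|_{L^{3/2}}$, where
\[
\Sigma_p:=\sum_i\sum_{|l-l'|_\infty\le1}\|\Pi_if\|_{L^p(T_{i,l})}\|\Pi_ig\|_{L^p(T_{i,l'})}.
\]

We claim that $\Sigma_p\le C\rho^3\|f\|_{L^p}\|g\|_{L^p}$ for $1\le p\le2$. For $p=2$ this follows from the Cauchy--Schwarz inequality, Plancherel's theorem and the bounded overlap of the $2B_i$.
For $p=1$, note that points $(x,t)$ and $(x',t')$ of neighboring tubes satisfy $|x-x'+(t-t')\lambda u_i|_\infty\le2h$. Splitting both kernels $\pi_i$ at $|x|_\infty=h$, we obtain
\[
\Sigma_1\le C\|f\|_{L^1}\|g\|_{L^1}\Bigl(\sup\#\{i:|x+t\lambda u_i|_\infty\le4h\}+\sum_i\int_{|x|_\infty>h}|\pi_i(x)|\diff x\Bigr),
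\]
where the supremum is taken over $x\in\R^b$ and $|t|\ge1/\rho$. The condition in the first term confines $v_i\in r^{-1}\Z^k$ to a cube of side $16C_1\rho/r$, so it admits at most $C\rho^3$ indices.
The kernels $\pi_i$ do not depend on $\lambda$, so the second term is at most one for large $\lambda$. This proves the claim for $p=1$.

Finally, $\Sigma_p$ is the norm in $\ell^1(L^p(\R^{2d}))$ of the family of tensor products $(1_{T_{i,l}}\Pi_if)\otimes(1_{T_{i,l'}}\Pi_ig)$, which depends bilinearly on $(f,g)$.
Bilinear complex interpolation \cite[Theorems~4.4.1 and~5.1.2]{BL76} gives the claim for the intermediate exponents. The case $p=\frac32$ yields \eqref{eq:far}.
\end{proof}

Let $W(P)$ be the supremum of $[K]$ over all convex sets $K\subseteq\Delta$ on which $P$ differs from some affine function by at most one.

\begin{proposition}\label{pr:poly}
Let $D\ge2$ and $0<\eta<\frac16$. There is a constant $C$ such that
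$M(P,\Delta)\le CW(P)^{\frac16-\eta}$ for all real polynomials $P$ of degree at most $D$.
\end{proposition}

\begin{proof}
We first note that
\begin{equation}\label{eq:W}
W(P/\rho)\le C\rho^{3/2}W(P)\qquad\text{for }\rho\ge1.
\end{equation}
Indeed, let $|P-\ell|\le\rho$ on a convex set $K\subseteq\Delta$, with $\ell$ affine, and take a simplex $L\Delta\subseteq K$ of comparable volume. The polynomial $(P-\ell)\circ L$ is bounded by $\rho$ on $\Delta$,
so its second derivatives are bounded by $C\rho$ there. On $(C\rho)^{-1/2}\Delta$ it therefore differs by at most one from its linear Taylor polynomial. Since $b\le3$, this proves \eqref{eq:W}.
In particular, for $P\in\mathcal P_D$,
\begin{equation}\label{eq:Wlow}
W(P)\ge C^{-1}(1+\|P\|)^{-3/2}.
\end{equation}

Fix $w_0>0$, and let $\Gamma$ be the supremum of $M(P,\Delta)/w^{1/6-\eta}$ over all $P$ of degree at most $D$ and all $w\ge\max\{W(P),w_0\}$. It is finite because $M\le1$.
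We have to bound it independently of $w_0$. Take such a pair $(P,w)$, where we may assume $P\in\mathcal P_D$, and put $B:=\Gamma w^{1/6-\eta}$.
For a simplex $K=L\Delta\subseteq\Delta$ we have $W(P\circ L)\le w/[K]$. Hence \eqref{eq:Mscale}, \eqref{eq:W} and the definition of $\Gamma$ give
\begin{equation}\label{eq:ind}
M(P,K)\le[K]^\eta B,\qquad\rho^{-1/3}M(P/\rho,\Delta)\le C\rho^{-1/12}B.
\end{equation}

Fix $P_0\in\mathcal P_D$ of norm one, and let $k\ge1$ be the maximal rank of its Hessian. Let $Z$ be the union of the hyperplanes bounding $\Delta$ and the zero set of
a $k\times k$ minor of the Hessian which does not vanish identically. Lemma~\ref{le:thin} and \eqref{eq:ind} provide an open set $U\supseteq Z\cap\Delta$, independent of $P$, with $M(P,U)\le B/4$.
At every point of the compact set $\Delta\setminus U$ Lemma~\ref{le:rank} applies. Cover this set by finitely many of the resulting neighborhoods $O_1,\ldots,O_J$.
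For $P=\lambda P_1$ as in that lemma, \eqref{eq:ind} gives
\[
M(P,O_j)^2\le C\bigl(\rho^{-1/6}+\rho^5r^{-2\eta}\bigr)B^2+\lambda^{-1}.
\]
Choose first $\rho$ and then $r$ so large that the factor in front of $B^2$ is at most $(4J)^{-2}$. Then
\begin{equation}\label{eq:half}
M(P,\Delta)\le\tfrac12B+C\lambda^{-1/2}
\end{equation}
for $P_1$ near $P_0$ and large $\lambda$. None of these choices depends on $w$ or $w_0$.

By compactness of the unit sphere of $\mathcal P_D$, there is $\lambda_0\ge1$ such that \eqref{eq:half} holds whenever $\lambda:=\|P\|\ge\lambda_0$. In this case \eqref{eq:Wlow} shows that
$\lambda^{-1/2}\le Cw^{1/6-\eta}$. If $\|P\|<\lambda_0$, then \eqref{eq:Wlow} gives $M(P,\Delta)\le1\le Cw^{1/6-\eta}$. Altogether $\Gamma\le\frac12\Gamma+C$, with $C$ independent of $w_0$.
\end{proof}

\subsection{Semialgebraic sets}

The complexity of a semialgebraic function is that of its graph. We use the following standard facts (cf.\ \cite{BCR98,DM96}), in which all bounds depend only on the complexity of the data.
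Sets defined from semialgebraic data by a fixed first order formula have bounded complexity. The boundary of a semialgebraic set lies in the zero set of a nonzero polynomial of bounded degree.
A semialgebraic function is of any prescribed class $C^j$ near almost every point of its domain, and its restriction to a line has a bounded number of intervals of monotonicity.
Up to a null set, a bounded semialgebraic set is a union of a bounded number of cells $\{\xi\in\Omega,\ f(\xi)<\zeta<g(\xi)\}$ of bounded complexity.

\begin{proposition}\label{pr:slab}
Let $s\in\N$ and $0<\eta<\frac16$. There is a constant $C$ with the following property. If $f:\Omega\to[-1,1]$ is a semialgebraic function of complexity at most $s$ on a set $\Omega\subseteq\R^b$,
and if $0<\omega\le1$, then
\[
F:=\{(\xi,\zeta):\xi\in\Omega\cap\Delta,\ f(\xi)<\zeta<f(\xi)+\omega\}
\]
satisfies $N(F)\le C\omega^{-\eta}V(F)^{\frac16-\eta}$.
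\end{proposition}

\begin{proof}
Fix $w_0>0$, and let $\Gamma$ be the supremum of $N(F)/(\omega^{-\eta}w^{1/6-\eta})$ over all such sets $F$ and all $w\ge\max\{V(F),w_0\}$. It is finite by \eqref{eq:N}.
Take such a pair $(F,w)$ and put $B:=\Gamma\omega^{-\eta}w^{1/6-\eta}$. Affine changes of $\xi$ do not increase the complexity of $f$. Rescaling a simplex $K\subseteq\Delta$ to $\Delta$ and using \eqref{eq:N}, we obtain
\begin{equation}\label{eq:ind2}
N(F\cap(K\times\R))\le[K]^\eta B.
\end{equation}

\emph{The set where $f$ is regular.} Choose $D\ge2$ with $3/(D+1)\le\eta$ and put $\Omega_0:=\Omega\cap\Delta$. Let $\Omega'$ be the set of interior points of $\Omega_0$ near which $f$ is of class $C^{D+1}$.
For $H>1$, let $\Omega_H$ be the subset of $\Omega'$ on which all partial derivatives of $f$ up to order $D+1$ have modulus less than $H$. We claim that
\begin{equation}\label{eq:small}
|\Omega_0\setminus\Omega_H|\to0\quad\text{as }H\to\infty,\text{ uniformly in $f$}.
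\end{equation}
Let $g$ be a partial derivative of $f$ of order at most $D$. Piecewise monotonicity on lines parallel to the $j$-th axis gives $\int_{\Omega'\cap\{|g|\le u\}}|\partial_jg|\diff\xi\le Cu$ for $u\ge1$.
The subset of $\Omega'$ where $|g|\le u$ and $|\partial_jg|>u^2$ thus has measure at most $C/u$. We start from $|f|\le1$ and apply this with $u,u^2,u^4,\ldots$.
Outside a set of measure at most $C/u$, all derivatives up to order $D+1$ are then bounded by $u^{2^{D+1}}$. This proves \eqref{eq:small}.

The boundaries of $\Omega_0$ and $\Omega_H$ lie in $Z\cap\Delta$, where $Z$ is the zero set of a nonzero polynomial whose degree is bounded in terms of $s$ and $D$, independently of $H$.
Take $\sigma$ from Lemma~\ref{le:thin} for this degree and $\vartheta=\frac12$. Then fix $H$ so large that $|\Omega_0\setminus\Omega_H|$ is less than the volume of a ball of radius $\sigma$.
Both $\sigma$ and $H$ depend only on $s$ and $\eta$. By \eqref{eq:ind2}, the $\sigma$-neighborhood $U$ of $Z\cap\Delta$ satisfies
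\begin{equation}\label{eq:bad}
N(F\cap(U\times\R))\le\tfrac12B.
\end{equation}

Divide $\Delta$ into at most $C\omega^{-\eta}$ simplices of diameter at most $c_0\,\omega^{1/(D+1)}$, where $c_0<\sigma$ is a small constant. Let $K$ be one of them which meets $\Omega_0$ and is not contained in $U$.
The open ball of radius $\sigma$ around a point of $K\setminus U$ contains $K$, and it meets neither $\partial\Omega_0$ nor $\partial\Omega_H$. It therefore lies in $\Omega_H$ or in $\Omega_0\setminus\Omega_H$,
and the choice of $H$ excludes the latter. Hence $K\subseteq\Omega_H$.

\emph{Reduction to a polynomial graph.} If $c_0$ is small enough, a Taylor polynomial $p$ of degree $D$ satisfies $|f-p|\le\omega/4$ on $K$. Write $K=L\Delta$ and put $P:=(8/\omega)\,p\circ L$.
Suppose that $P$ differs from an affine function by at most one on a convex set $K'\subseteq\Delta$. Then $|f-\ell|\le\frac38\omega$ on $LK'$ for an affine function $\ell$, and $F$ contains the convex set
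\[
\{(\xi,\zeta):\xi\in LK',\ \tfrac38\omega<\zeta-\ell(\xi)<\tfrac58\omega\}.
\]
It follows that $W(P)\le Cw/([K]\omega)$. On the other hand, $F\cap(K\times\R)$ is contained in $\{\xi\in K,\ |\zeta-p(\xi)|\le2\omega\}$. This is the image of $\{\xi\in\Delta,\ |\zeta-P(\xi)|\le16\}$
under an affine map whose determinant has modulus $[K]\omega/8$. The latter set is a union of 16 translates of the set in \eqref{eq:NM}. Now \eqref{eq:N}, \eqref{eq:NM} and Proposition~\ref{pr:poly} give
\[
N(F\cap(K\times\R))\le C\,([K]\omega)^{1/6}\Bigl(\frac w{[K]\omega}\Bigr)^{1/6-\eta}\le Cw^{1/6-\eta}.
\]
We sum over $K$ and add \eqref{eq:bad}. The result is $N(F)\le\frac12B+C\omega^{-\eta}w^{1/6-\eta}$. Thus $\Gamma\le\frac12\Gamma+C$, with $C$ independent of $w_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:up}]
After a fixed dilation we may assume $E\subseteq\Delta\times[0,1]$. If $w:=V(E)$ is zero, then $E$ has no interior points and is a null set. So let $0<w\le1$.
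It suffices to estimate one cell $\{\xi\in\Omega,\ f(\xi)<\zeta<g(\xi)\}\subseteq E$.

The part of the cell over $\{g-f<2w\}$ has measure at most $2w$, and by \eqref{eq:N} it contributes at most $Cw^{1/6}$. The rest is covered by the parts over
$\Omega_\omega:=\{\omega\le g-f<2\omega\}$, where $\omega\in[w,1]$ runs through the powers of two. The set
\[
F_\omega:=\{\xi\in\Omega_\omega,\ f(\xi)<\zeta<f(\xi)+\omega\}
\]
lies in $E$, so $V(F_\omega)\le w$. Up to a null set, the part of the cell over $\Omega_\omega$ is covered by $F_\omega$ and one translate of it.
Proposition~\ref{pr:slab} yields $N(E)\le C\log(2/w)\,w^{1/6-2\eta}$. Since $\eta$ can be chosen arbitrarily small, the theorem follows.
\end{proof}

\section{Examples: three filters for volume data}\label{s5}

We compute $\theta$ for three finite filters on $\Z^3$. Each symbol vanishes simply on a smooth surface, so $|E_\eps|\asymp\eps$ in all three cases.
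By Proposition~\ref{pr:nosmooth}, none of the operators has a smooth basis element. Nevertheless their convergence exponents differ.

\begin{example}[difference filter]\label{ex:diff}
Let $[Ax]_k=x_k-x_{k+(1,0,0)}$. Then $|m(\xi)|=2|\sin\pi\xi_1|$, and $E_\eps$ consists of two slabs with thickness of order $\eps$. Hence $\theta=1$ and $\kappa=\frac32$.
\end{example}

\begin{example}[convex zero set]\label{ex:convex}
Let $m=c_1+c_2+c_3-\frac52$, where $c_j:=\cos2\pi\xi_j$. On the zero set all $c_j$ are at least $\frac12$. Thus the Hessian of $m$ is negative definite near this set, and the gradient does not vanish there.
For small $\eps$, a convex subset of $E_\eps$ therefore has diameter at most $C\sqrt\eps$. Linearizing $m$, we see that it lies in a slab of thickness $C\eps$. Boxes tangent to the zero set attain these sizes.
Hence $\theta=2$ and $\kappa=1$.
\end{example}

The third filter is a multiple of the average over the six nearest neighbors. Its zero set is saddle-shaped and has flat points.

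\begin{proposition}\label{pr:six}
For $m=c_1+c_2+c_3$ we have $\theta=\frac53$ and $\kappa=\frac{11}{10}$.
\end{proposition}

\begin{proof}
With $u_j:=2\pi(\xi_j-\frac14)$ we have $m=-(u_1+u_2+u_3)+\cO(|u|^3)$. So $E_\eps$ contains a box with sides of order $\eps$, $\eps^{1/3}$, $\eps^{1/3}$, and $\theta\le\frac53$.

Suppose that $\theta<\frac53$, and choose $\eta>0$ with $\theta+3\eta<\frac53$. Cutting a convex subset of $E_\eps$ by a grid, we find an ellipsoid $K\subseteq E_\eps$ of diameter at most $\eps^\eta$ with
$|K|\ge\eps^{\theta+3\eta}/C$. Write $K$ as the image of the unit ball under an affine map $L$. On $K$, the symbol agrees with a Taylor polynomial of sufficiently large fixed degree up to $\cO(\eps)$ in the $C^2$-norm.
Since all norms on polynomials of this degree are equivalent, the first and second derivatives of $m\circ L$ are $\cO(\eps)$ on the unit ball. The bordered Hessian
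\[
G:=\det\begin{pmatrix}\nabla^2m&\nabla m\\\nabla m^{\mathsf T}&0\end{pmatrix}
=(2\pi)^6\Bigl(\frac{c_1^2+c_2^2+c_3^2-m^2}2+c_1c_2c_3\,m\Bigr)
\]
is multiplied by $(\det L)^2$ under this change of variables. Hence $|G|\,|K|^2\le C\eps^4$ on $K$.

For small $\eps$ the gradient of $m$ is bounded away from zero on $E_\eps$. So the shortest axis of $K$ is at most $C\eps$, and the longest is at least $(|K|/\eps)^{1/2}/C$.
The function $c_1^2+c_2^2+c_3^2$ is comparable to the squared distance from a set of eight points. At some point of $K$ it is therefore at least $|K|/(C\eps)$, which is much larger than $\eps$.
At this point $|G|\ge|K|/(C\eps)$. We conclude that $|K|^3\le C\eps^5$, a contradiction for small $\eps$.
\end{proof}

For solutions with $\sigma_n(\xdag)\le(n+1)^{-1}$, Corollary~\ref{co:hoelder} gives the optimal $\ell^1$-exponents $\frac25$ in Example~\ref{ex:diff}, $\frac12$ in Example~\ref{ex:convex} and $\frac{10}{21}$ in Proposition~\ref{pr:six}.

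\section{Conclusions}

For exponentially decaying filters on $\Z^d$, $d\le4$, whose symbol has zeros, a single rational number determines the worst-case convergence exponent of $\ell^1$-regularization under $\ell^2$-noise.
It is read off from the largest convex subsets of the sublevel sets of the symbol, and the measure of these sets does not determine it. Although for $d\le3$ no basis element lies in the range of the adjoint,
no other method has a better exponent.

Two questions remain open here. The first is whether Theorem~\ref{th:main} holds with $\nu=\kappa$, or whether a slowly growing factor is needed. The second is whether the upper bounds extend to $d\ge5$.
The exponent $3$ in Section~\ref{s4} could be replaced by one closer to $2$, so the obstacle for our method is Lemma~\ref{le:thin}, which would be needed for hypersurfaces of $\R^b$ with $b\ge4$.

\begin{thebibliography}{99}

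\bibitem{BL76}
J.~Bergh and J.~L\"ofstr\"om.
\emph{Interpolation Spaces. An Introduction}. Springer, Berlin, 1976.

\bibitem{BCR98}
J.~Bochnak, M.~Coste and M.-F.~Roy.
\emph{Real Algebraic Geometry}. Springer, Berlin, 1998.

\bibitem{BD15}
J.~Bourgain and C.~Demeter.
The proof of the $l^2$ decoupling conjecture.
\emph{Ann. of Math.} 182:351--389, 2015.

\bibitem{BFH13}
M.~Burger, J.~Flemming and B.~Hofmann.
Convergence rates in $\ell^1$-regularization if the sparsity assumption fails.
\emph{Inverse Problems} 29:025013, 2013.

\bibitem{CF14}
E.~J.~Cand\`es and C.~Fernandez-Granda.
Towards a mathematical theory of super-resolution.
\emph{Comm. Pure Appl. Math.} 67:906--956, 2014.

\bibitem{Dem20}
C.~Demeter.
\emph{Fourier Restriction, Decoupling, and Applications}. Cambridge University Press, 2020.

\bibitem{DS89}
D.~L.~Donoho and P.~B.~Stark.
Uncertainty principles and signal recovery.
\emph{SIAM J. Appl. Math.} 49:906--931, 1989.

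\bibitem{DM96}
L.~van den Dries and C.~Miller.
Geometric categories and o-minimal structures.
\emph{Duke Math. J.} 84:497--540, 1996.

\bibitem{DP15}
V.~Duval and G.~Peyr\'e.
Exact support recovery for sparse spikes deconvolution.
\emph{Found. Comput. Math.} 15:1315--1355, 2015.

\bibitem{FG18}
J.~Flemming and D.~Gerth.
Injectivity and weak$^*$-to-weak continuity suffice for convergence rates in $\ell^1$-regularization.
\emph{J. Inverse Ill-Posed Probl.} 26:85--94, 2018.

\bibitem{FH15}
J.~Flemming and M.~Hegland.
Convergence rates in $\ell^1$-regularization when the basis is not smooth enough.
\emph{Appl. Anal.} 94:464--476, 2015. arXiv:1311.1923.

\bibitem{FHV16}
J.~Flemming, B.~Hofmann and I.~Veseli\'c.
A unified approach to convergence rates for $\ell^1$-regularization and lacking sparsity.
\emph{J. Inverse Ill-Posed Probl.} 24:139--148, 2016.

\bibitem{GMO24}
L.~Guth, D.~Maldague and C.~Oh.
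$l^2$ decoupling theorem for surfaces in $\R^3$.
arXiv:2403.18431, 2024.

\bibitem{HN59}
P.~Hartman and L.~Nirenberg.
On spherical image maps whose Jacobians do not change sign.
\emph{Amer. J. Math.} 81:901--920, 1959.

\bibitem{IM23}
A.~Iosevich and A.~Mayeli.
Uncertainty principles on finite abelian groups, restriction theory, and applications to sparse signal recovery.
arXiv:2311.04331, 2023.

\bibitem{Li}
J.~Li.
Affine restriction estimates for surfaces in $\R^3$ via decoupling.
Preprint.

\bibitem{LY21}
J.~Li and T.~Yang.
Decoupling for smooth surfaces in $\R^3$.
arXiv:2110.08441, 2021.

\bibitem{MH21}
P.~Miller and T.~Hohage.
Maximal spaces for approximation rates in $\ell^1$-regularization.
\emph{Numer. Math.} 149:341--374, 2021.

\bibitem{RBHR26}
A.~Rastogi, T.~A.~Bubba, T.~Helin and L.~Ratti.
Statistical inverse learning and $\ell^1$-regularization.
arXiv:2607.07468, 2026.

\bibitem{Str77}
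R.~S.~Strichartz.
Restrictions of Fourier transforms to quadratic surfaces and decay of solutions of wave equations.
\emph{Duke Math. J.} 44:705--714, 1977.

\bibitem{TBM79}
H.~L.~Taylor, S.~C.~Banks and J.~F.~McCoy.
Deconvolution with the $\ell_1$ norm.
\emph{Geophysics} 44:39--52, 1979.

\bibitem{Tom75}
P.~A.~Tomas.
A restriction theorem for the Fourier transform.
\emph{Bull. Amer. Math. Soc.} 81:477--478, 1975.

\end{thebibliography}

\end{document}
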